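# Weight stability of regularization graphs — The Hölder exponent 1/2 is optimal for TGV denoising in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstructions obtained with a regularization graph are known to be stable under changes of the weights. We study how far this can be quantified. For quadratic discrepancies and one-homogeneous node functionals, a standard argument gives local Hölder continuity with exponent 1/2, in data space, with respect to each positive weight. We show that this is optimal already for denoising with second order total generalized variation (TGV), on a smooth solid torus in $\mathbb R^3$ that we construct. On this domain, the square-root rate is attained along a line of smooth data, and every modulus $o(\sqrt\delta)$ is violated by a single $C^1$ datum. There are also a smooth datum and an $H^1$ ground truth for which the objective of bilevel weight learning has infinite slope. On an interval, by contrast, second order TGV denoising is locally Lipschitz in its weight. The planar TGV case remains open, but we obtain the square-root rate on a square for an infimal convolution of two total variations.

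Key words: Regularization graph, total generalized variation, parameter dependence, bilevel optimization.

2020 Mathematics Subject Classification: 49K40, 65J20, 49J45.

## 1 Introduction

Many regularization functionals are assembled from simple parts, and their performance depends on how these parts are weighted. The regularization graphs of Bredies, Carioni and Holler [4] give a common description of such functionals, with one weight for each edge of a tree. Reconstructions are stable under changes of these weights [4, Theorem 6.8], and optimal weights can be defined by a bilevel problem [4, Section 7]. The stability result carries no rate. A rate matters for computing the weights, since gradient and subgradient methods usually require an objective that is at least locally Lipschitz.

The basic example of a graph with one non-trivial weight $\alpha$ is second order total generalized variation [6]. With $\lambda=1/\alpha$, the associated denoising problem is

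$$
\min_{u,w}\ \tfrac12\|u-f\|_{L^2(\Omega)}^2+\|\nabla u-w\|_{\mathcal M}+\lambda\|\mathcal Ew\|_{\mathcal M}. \tag{1.1}
$$

Let $u_\lambda(f)$ be the optimal $u$. Convexity alone shows that $\lambda\mapsto u_\lambda(f)$ is locally $1/2$-Hölder continuous in $L^2$, and that

$$
\|u_{\lambda\pm\delta}(f)-u_\lambda(f)\|=o(\sqrt\delta)\qquad\text{for each fixed }f\text{ and }\lambda>0 .
$$

We prove that neither statement can be improved. There is a smooth bounded domain $\Omega\subset\mathbb R^3$ on which the following holds for $\lambda_*=1/\sqrt2$.

- **Smooth data (Theorem 5.1).** There are $f_0,h\in C^\infty(\overline\Omega)$ such that, for the datum $f_0+\varepsilon h$, lowering the weight from $\lambda_*$ by a fixed multiple of $\varepsilon^2$ moves the reconstruction by at least $c\varepsilon$.
- **A single datum (Theorem 5.2).** For every positive $\omega(\delta)=o(\sqrt\delta)$ there is $f\in C^1(\overline\Omega)$ such that $\|u_{\lambda_*-\delta}(f)-u_{\lambda_*}(f)\|$ is not $O(\omega(\delta))$.
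- **Weight learning (Theorem 6.1).** There are $f\in C^\infty(\overline\Omega)$ and $\hat u\in H^1(\Omega)$ such that $\lambda\mapsto\|u_\lambda(f)-\hat u\|$ has an infinite one-sided derivative at $\lambda_*$.

All three results come from one degeneracy. The domain is a solid of revolution with a cylindrical cut. At the weight $\lambda_*$, the field $w$ can rotate the inner part against the outer part without changing $u$ or the energy. A change $\delta$ of the weight tilts the energy along this segment of minimizers by an amount of order $\delta$. A perturbation of the datum of size $\varepsilon$ tilts it only by an amount of order $\varepsilon^2$, and the two effects compete at $\varepsilon\sim\sqrt\delta$.

**Contribution in relation to the state of the art.** Qualitative stability with respect to the weights is treated in [5] for TGV and in [4] for general graphs. For a factor in front of the whole regularizer, denoising is locally Lipschitz by the resolvent identity; see [7] for a study of such solution paths. Stronger regularity in the relative weights is known for modified problems. De los Reyes, Schönlieb and Valkonen [9, Theorem 3.1] obtain Fréchet differentiability for TGV after Huber smoothing and addition of an elliptic term. De los Reyes and Villacís [10] study Lipschitz continuity and directional differentiability for discrete weighted total variation.

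Square-root estimates are classical in the perturbation theory of convex problems [1, 3], and specially designed convex functions can have pathological regularization paths [2]. Here the functional is fixed, and only the domain and the datum are at our disposal. To our knowledge, no failure of local Lipschitz dependence on a positive weight was known for (1.1).

The closest observation is due to Papafitsoros and Valkonen [13]. They note that $w$ solves a problem of $L^1$-TV type [8], that it need not be unique, and that it is a rigid motion for large $\lambda$. Our construction produces such non-uniqueness at an actual solution of (1.1) and turns it into a lower bound for $u$. Optimality is certified by a stress field, as in the limit analysis of plastic bodies [14].

**Organization of the paper.** Section 2 fixes the setting, and Section 3 contains the upper bounds. Section 4 constructs the domain and the degenerate solutions. The lower bounds follow in Section 5, together with the planar example, and Section 6 treats the bilevel objective. An auxiliary planar vector field is constructed in the Appendix.

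## 2 Notation and assumptions

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$, and $\mathcal Ew=\frac12(\nabla w+\nabla w^T)$. The Radon norm $\|\cdot\|_{\mathcal M}$ is based on the Euclidean norm for vectors and the Frobenius norm for matrices. We set

$$
J_\lambda(u,w)=\|\nabla u-w\|_{\mathcal M}+\lambda\|\mathcal Ew\|_{\mathcal M},
\qquad u\in L^2(\Omega)\cap\mathrm{BV}(\Omega),\quad w\in \mathrm{BD}(\Omega).
$$

Then $\min_wJ_\lambda(\cdot,w)$ is the TGV graph functional of [4, Section 2.1] with $\alpha=1/\lambda$.

Problem (1.1) has a minimizing pair by [4, Theorem 6.2 and Corollary 4.5], with the discrepancy extended by $+\infty$ outside $L^2$. The component $u_\lambda(f)$ is unique. As a proximal map, $f\mapsto u_\lambda(f)$ is non-expansive in $L^2$.

We use the following standard facts about $\mathrm{BD}$, see [14].

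- The kernel of $\mathcal E$ on a connected open set consists of the rigid motions $x\mapsto Ax+b$ with $A^T=-A$.
- There is a projection $\Pi$ onto this kernel with $\|w-\Pi w\|_{L^1}\le C\|\mathcal Ew\|_{\mathcal M}$, and $\mathrm{BD}(\Omega)$ embeds compactly into $L^1$.
- Each $w\in\mathrm{BD}(\Omega)$ is the $L^1$ limit of fields $w_j$ that are smooth in $\Omega$ and satisfy $\|\mathcal Ew_j\|_{\mathcal M}\to\|\mathcal Ew\|_{\mathcal M}$.
- If $v\in C^1(\overline\Omega)$ is a symmetric matrix field with $v\nu=0$ on $\partial\Omega$, then $\int v:d\mathcal Ew=-\int\operatorname{div}v\cdot w\,dx$.

## 3 Stability for varying weights

Consider a regularization graph with positively one-homogeneous node functionals, and fix all weights except $\alpha_e=1/\lambda$. Rescale the variable of the edge $e$, and those of all edges behind it, by $\alpha_e$. The graph functional becomes

$$
\min_w\ F_0(u,w)+\lambda F_1(u,w),
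$$

where $F_1$ collects the nodes behind $e$. Both $F_0$ and $F_1$ are convex, non-negative and zero at the origin. The following estimate is the usual consequence of quadratic growth, cf. [3].

**Proposition 3.1.** *Let $F_0,F_1$ be as above, let $K$ be a linear map into a Hilbert space $Y$, and let $f\in Y$. For each $\lambda>0$, let $(u_\lambda,w_\lambda)$ minimize $\frac12\|Ku-f\|_Y^2+F_0+\lambda F_1$. Then*

$$
\|Ku_\lambda-Ku_\mu\|_Y\le\|f\|_Y\sqrt{\frac{\mu-\lambda}{2\lambda}}\qquad\text{for }0<\lambda<\mu. \tag{3.1}
$$

*Moreover, $\|Ku_{\lambda\pm\delta}-Ku_\lambda\|_Y=o(\sqrt\delta)$ as $\delta\downarrow0$, for every $\lambda>0$.*

*Proof.* Put $y_\lambda=Ku_\lambda$ and $B(\lambda)=F_1(u_\lambda,w_\lambda)$. Comparison with the origin gives $0\le B(\lambda)\le\|f\|_Y^2/(2\lambda)$.

At any $(u,w)$, the objective for $\lambda$ exceeds its minimum by at least $\frac12\|Ku-y_\lambda\|_Y^2$. Apply this at $(u_\mu,w_\mu)$, exchange $\lambda$ and $\mu$, and add. The result is

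$$
\|y_\lambda-y_\mu\|_Y^2\le(\mu-\lambda)\big(B(\lambda)-B(\mu)\big).
$$

This proves (3.1) and shows that $B$ is non-increasing. Apply the same inequality to $\lambda-\delta$ and $\lambda-\delta'$, and let $\delta'\downarrow0$. By continuity of $y$,

$$
\|y_{\lambda-\delta}-y_\lambda\|_Y^2\le\delta\big(B(\lambda-\delta)-B(\lambda-)\big)=o(\delta).
$$

The argument to the right of $\lambda$ is the same. ∎

For TGV in one dimension, more is true.

**Proposition 3.2.** *Let $\Omega$ be a bounded interval and $f\in L^2(\Omega)$. Then the solution $u_\lambda(f)\in L^2(\Omega)$ of (1.1) is locally Lipschitz in $\lambda\in(0,\infty)$.*

*Proof.* By the predual formulation [12], we have $u_\lambda=f-v_\lambda''$, where $v_\lambda$ minimizes $\|f-v''\|$ over

$$
C_\lambda=\{v\in H_0^2(\Omega):\ |v|\le\lambda,\ |v'|\le1\}.
$$

By (3.1), $v_\lambda$ is continuous in $\lambda$ with values in $C^1(\overline\Omega)$.

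Fix $\lambda_0>0$. The sets $\{v_{\lambda_0}=\lambda_0\}$, $\{v_{\lambda_0}=-\lambda_0\}$ and $\{|v_{\lambda_0}'|=1\}$ are disjoint compact subsets of $\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$, $-1$ and $0$, respectively, near these sets. Away from its active set each constraint has a uniform margin. Therefore $v_\lambda+(\mu-\lambda)\chi\in C_\mu$ for all $\lambda,\mu$ close to $\lambda_0$.

The variational inequality for $v_\mu$ now gives

$$
\langle u_\mu,\ u_\mu-u_\lambda+(\mu-\lambda)\chi''\rangle\le0 .
$$

Exchanging $\lambda$ and $\mu$ and adding yields $\|u_\mu-u_\lambda\|\le|\mu-\lambda|\,\|\chi''\|$. ∎

## 4 A degenerate configuration for total generalized variation

We use cylindrical coordinates $(r,\theta,z)$, with $\theta\in(-\pi,\pi]$, and the frame $e_r,e_\theta,e_z$. The field $k=re_\theta$ is a rigid motion. From now on, $\lambda_*=1/\sqrt2$.

### 4.1 Construction of the domain

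The dual field $p$ of the first order term will equal $e_\theta$ in the inner part of the body. It must also be orthogonal to all rigid motions, so its torque has to be cancelled further out. The next lemma, proved in the Appendix, serves this purpose.

**Lemma 4.1.** *There are $r_2>2$, a compact interval $I\subset(-\pi,\pi)$ with $0$ in its interior, and a function $u^\circ\in C_c^\infty(Q)$ on the annulus $Q=\{2<r<r_2\}\subset\mathbb R^2$, with the following properties.*

*i) The function $u^\circ$ vanishes for $\theta$ near $I$, and $\nabla u^\circ+k\ne0$ for $r>0$. Thus we may define*

$$
p=\frac{\nabla u^\circ+k}{|\nabla u^\circ+k|},\qquad \bar p(r)=\frac1{2\pi}\int_{-\pi}^{\pi}p\cdot e_\theta\,d\theta .
$$

*ii) The solution of $(r^2a)'=2r^2\bar p$ with $a(2)=\frac12$ satisfies $|a|\le\frac34$ on $[2,r_2]$ and $a(r_2)<0$.*

*iii) For all $w\in\mathrm{BD}(Q)$,*

$$
\Big|\int_Q(p-\bar pe_\theta)\cdot w\,dx\Big|\le\tfrac18|\mathcal Ew|(Q).
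$$

We regard $u^\circ$ and $p$ as independent of $z$, with $p\cdot e_z=0$. Note that $p=e_\theta$ whenever $r\notin(2,r_2)$ or $\theta\in I$. By ii), $\bar p$ is negative somewhere. Hence, by continuity, $p\perp e_\theta$ at some point of $Q$.

Let $r_0=\frac12$ and $r_3=r_2+1$. Extend $a$ to a smooth function on $[r_0,r_3]$ such that

- the equation $(r^2a)'=2r^2\bar p$ holds in a neighbourhood of $[2,r_2]$,
- $a>0$ on $(r_0,2]$ and $a<0$ on $[r_2,r_3)$,
- $a=0$ and $a'=\frac43$ at both $r_0$ and $r_3$,
- $a(1)=1$, $a''(1)<0$, and $|a|<1$ for $r\neq1$.

Set

$$
b=2\bar p-a'-\frac{2a}r .
$$

Then $b$ vanishes at $r=1$ and near $[2,r_2]$, and $b=\frac23$ at $r_0$ and $r_3$. The quotient $2b/a$, taken to be zero near $[2,r_2]$, is smooth on $(r_0,r_3)$. At both endpoints it has a simple pole with residue $1$. Hence, for any $G_0>0$,

$$
G(r)=G_0\exp\int_2^r\frac{2b}{a}\,dr'
$$

extends smoothly to $[r_0,r_3]$, has simple zeros at the endpoints, and satisfies $aG'=2bG$. Since $1-a^2\ge c(r-1)^2$ and $|b|\le C|r-1|$, we can fix $G_0$ so small that

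$$
b^2G\le\tfrac12(1-a^2). \tag{4.1}
$$

Our domain is the smooth solid torus

$$
\Omega=\{r_0<r<r_3,\ z^2<G(r)\}. \tag{4.2}
$$

The surface $\Gamma=\Omega\cap\{r=1\}$ separates it into the connected parts $\Omega_-=\Omega\cap\{r<1\}$ and $\Omega_+=\Omega\cap\{r>1\}$. The part above $Q$ is the flat ring $\Omega_Q=Q\times(-\sqrt{G_0},\sqrt{G_0})$. In particular, $p$ is tangent to $\partial\Omega$ everywhere.

Define

$$
\zeta=ae_r+bze_z,\qquad v=-\tfrac12(\zeta\otimes e_\theta+e_\theta\otimes\zeta).
$$

We have $\zeta\cdot\nabla(z^2-G)=2b(z^2-G)$, so $v\nu=0$ on $\partial\Omega$. The divergence formula in cylindrical coordinates gives

$$
-\operatorname{div}v=\tfrac12\Big(a'+\frac{2a}r+b\Big)e_\theta=\bar pe_\theta .
$$

Moreover $|v|=\lambda_*|\zeta|$, and $|\zeta|^2\le\frac12(1+a^2)$ by (4.1). On $\Gamma$ we have $\zeta=e_r$, and on $\Omega_Q$ we have $|\zeta|\le\frac34$.

### 4.2 The degenerate solutions

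Put $g=-\operatorname{div}p\in C^\infty(\overline\Omega)$ and

$$
D(u,w)=J_{\lambda_*}(u,w)-\langle g,u\rangle .
$$

Integration by parts splits this as $D=D_1+D_2$. With $\mu=\nabla u-w$, the two terms are

$$
D_1=\|\mu\|_{\mathcal M}-\int p\cdot d\mu,\qquad D_2=\lambda_*\|\mathcal Ew\|_{\mathcal M}-\int p\cdot w\,dx .
$$

Since $|p|=1$, the term $D_1$ is the mass of the non-negative measure $|\mu|-p\cdot\mu$.

**Lemma 4.2.** *There is a function $\tau\ge0$, locally bounded away from zero in $\Omega\setminus\Gamma$, such that $D_2\ge\int\tau\,d|\mathcal Ew|$ for all $w\in\mathrm{BD}(\Omega)$. In particular, $D\ge0$.*

*Proof.* By Green's formula,

$$
\int p\cdot w\,dx=\int v:d\mathcal Ew+\int_{\Omega_Q}(p-\bar pe_\theta)\cdot w\,dx. \tag{4.3}
$$

The last integral is at most $\frac18|\mathcal Ew|(\Omega_Q)$. For smooth $w$, this follows by applying Lemma 4.1 iii) to the horizontal components of $w$ on almost every horizontal slice. The general case follows by approximation in $\Omega_Q$.

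Thus $\tau=\lambda_*(1-|\zeta|)-\frac18\chi_{\Omega_Q}$ has the stated properties, because $\lambda_*/4>1/8$. ∎

Let $\mathcal U$ be the set of $C^1$ functions $U(\theta)$ supported in $I$ with $U'>-\frac14$. This is an open subset of the Banach space of $C^1$ functions supported in $I$. For $U\in\mathcal U$ and $s\in\mathbb R$, set

$$
u^U=u^\circ+U(\theta),\qquad \bar s=\bar s(U)=1+4\min U'\in(0,1],\qquad W_s=(s\chi_{\Omega_-}-1)k .
$$

The field $W_s$ is rigid on either side of $\Gamma$ and jumps by $-se_\theta$ in the direction $e_r$. Therefore

$$
\mathcal EW_s=s\,v\,\mathcal H^2|_\Gamma,\qquad \|\mathcal EW_s\|_{\mathcal M}=|s|P,\qquad\text{where } P=\lambda_*\mathcal H^2(\Gamma).
$$

For $w=W_s$, the last term of (4.3) vanishes by the definition of $\bar p$. This gives the first of the identities

$$
\int p\cdot W_s\,dx=s\lambda_*P,\qquad\int_{\Omega_-}r\,dx=\lambda_*P, \tag{4.4}
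$$

and the second follows by subtracting the cases $s=1$ and $s=0$.

Since $p=e_\theta$ on $\Omega_-$ and for $\theta\in I$, we also have

$$
\nabla u^U-W_s=\rho_sp,\qquad
\rho_s=\begin{cases}(1-s)r+U'/r&\text{in }\Omega_-,\\ |\nabla u^\circ+k|+U'/r&\text{in }\Omega_+.\end{cases} \tag{4.5}
$$

In $\Omega_+$ the function $\rho_s$ has a positive lower bound, since $u^\circ$ vanishes for $\theta\in I$.

**Lemma 4.3.** *For $U\in\mathcal U$, we have $D(u^U,w)=0$ if and only if $w=W_s$ with $0\le s\le\bar s$.*

*Proof.* For $w=W_s$, identity (4.4) shows that $D_2=0$ exactly when $s\ge0$. By (4.5), $D_1=0$ exactly when $(1-s)r^2+U'\ge0$ for all $\theta$ and all $r\in(\frac12,1)$. This means $s\le\bar s$.

Now let $D(u^U,w)=0$ for some $w\in\mathrm{BD}(\Omega)$. By Lemma 4.2, $w$ is rigid on $\Omega_-$ and on $\Omega_+$. Since $D_1=0$, the field $\nabla u^U-w$ is parallel to $p$. For $r<2$ this says that $w$ is parallel to $e_\theta$.

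A rigid motion that is parallel to $e_\theta$ on an open set is a multiple of $k$. Hence $w=(s\chi_{\Omega_-}+t)k$ for some $s,t\in\mathbb R$. At a point of $\Omega_Q$ where $p\perp e_\theta$, we have

$$
\nabla u^U-w=|\nabla u^\circ+k|\,p-(1+t)k .
$$

This is parallel to $p$ only if $t=-1$. Thus $w=W_s$. ∎

For $f=g+\varphi$ and $\lambda=\lambda_*-\delta$, the objective in (1.1) equals, up to a constant,

$$
\tfrac12\|u-\varphi\|^2+D(u,w)-\delta\|\mathcal Ew\|_{\mathcal M}. \tag{4.6}
$$

If $\varphi=u^U$ and $\delta\le0$, all three terms are non-negative and vanish at $(u^U,W_0)$. Hence

$$
u_\lambda(g+u^U)=u^U\qquad\text{for all }\lambda\ge\lambda_* . \tag{4.7}
$$

The next lemma describes the minimizers just below $\lambda_*$.

**Lemma 4.4.** *Let $U\in\mathcal U$, $L\ge0$, $M>0$ and $\varepsilon_j\downarrow0$, and suppose that $\|\varphi_j-u^U\|\le L\varepsilon_j$. Let $(u_j,w_j)$ solve (1.1) for $f=g+\varphi_j$ and $\lambda=\lambda_*-M\varepsilon_j^2$. Then there is $s\in[0,\bar s]$ such that, along a subsequence,*

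$$
u_j\to u^U\ \text{in }L^2,\qquad w_j\to W_s\ \text{in }L^1,\qquad\|\mathcal Ew_j\|_{\mathcal M}\to sP,
$$

*and*

$$
\limsup_j\frac{D(u_j,w_j)}{\varepsilon_j^2}\le\frac{L^2}2,\qquad\bar s-s\le\frac{L^2}{2MP}. \tag{4.8}
$$

*Proof.* Comparison with $(0,0)$ in (1.1) bounds $\|u_j\|$, $\|\nabla u_j-w_j\|_{\mathcal M}$ and $\|\mathcal Ew_j\|_{\mathcal M}$. Thus $w_j-\Pi w_j$ is bounded in $L^1$, and $w_j$ is bounded in the sense of distributions. The rigid parts $\Pi w_j$ lie in a finite dimensional space, so they are bounded too. Along a subsequence, $w_j\to w$ in $L^1$ for some $w\in\mathrm{BD}(\Omega)$.

Comparison with $(u^U,W_{\bar s})$ in (4.6) gives

$$
\tfrac12\|u_j-\varphi_j\|^2+D(u_j,w_j)\le\varepsilon_j^2\Big(\frac{L^2}2+M\big(\|\mathcal Ew_j\|_{\mathcal M}-\bar sP\big)\Big). \tag{4.9}
$$

Hence $u_j\to u^U$ and $D(u_j,w_j)\to0$. By lower semicontinuity, $D(u^U,w)=0$. Lemma 4.3 then gives $w=W_s$ with $0\le s\le\bar s$.

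Since $D_2\to0$, we obtain from (4.4) that

$$
\lambda_*\|\mathcal Ew_j\|_{\mathcal M}\to\int p\cdot W_s\,dx=s\lambda_*P.
$$

Dividing (4.9) by $\varepsilon_j^2$ and passing to the limit gives both bounds in (4.8). ∎

## 5 Lower bounds for the dependence on the weights

### 5.1 Total generalized variation

We first show that the exponent in (3.1) is optimal even on a line of smooth data.

**Theorem 5.1.** *Let $\Omega$ be the domain (4.2). There are $f_0,h\in C^\infty(\overline\Omega)$ and $c,M>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$
\|u_{\lambda_*-M\varepsilon^2}(f_0+\varepsilon h)-u_{\lambda_*}(f_0+\varepsilon h)\|\ge c\,\varepsilon .
$$

*Proof.* Choose $0\ne\psi\in C_c^\infty(\Omega_-)$ and set

$$
f_0=g+u^\circ,\qquad h=\partial_z^2\psi,\qquad L=\|h\|>0 .
$$

Note that $\langle u^\circ,h\rangle=0$. We show that a fixed fraction of the perturbation $\varepsilon h$ survives at the weight $\lambda_*$, while almost none survives at the smaller weight.

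*The weight $\lambda_*$.* For $\xi\in\mathbb R^3$ we have $|k+\xi|\le r+e_\theta\cdot\xi+|\xi|^2/(2r)$. Since $r>\frac12$, it follows that

$$
D(u^\circ+t\varepsilon h,W_0)\le t^2\varepsilon^2\|\nabla h\|^2 .
$$

Fix $t>0$ small and use this pair as a competitor in (4.6). For $u=u_{\lambda_*}(f_0+\varepsilon h)$ we obtain

$$
\tfrac12\|u-u^\circ-\varepsilon h\|^2\le\varepsilon^2\big(\tfrac12(1-t)^2L^2+t^2\|\nabla h\|^2\big)=\varepsilon^2\big(\tfrac12L^2-c_1\big),
$$

where $c_1>0$ does not depend on $\varepsilon$. Expanding the square gives

$$
\langle u_{\lambda_*}(f_0+\varepsilon h),h\rangle\ge c_1\varepsilon. \tag{5.1}
$$

*The weight $\lambda_*-M\varepsilon^2$.* Take any sequence $\varepsilon_j\downarrow0$ and apply Lemma 4.4 with $U=0$ and $\varphi_j=u^\circ+\varepsilon_jh$. Here $\bar s=1$. Write $\mu_j=\nabla u_j-w_j$ and $d_j=D(u_j,w_j)$. Two integrations by parts give

$$
\langle u_j,h\rangle=-\int\partial_z\psi\,e_z\cdot d\mu_j+\int\psi\,d(\mathcal Ew_j)_{zz}.
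$$

By Lemma 4.2 and (4.8), the last term is $O(d_j)=O(\varepsilon_j^2)$.

Every unit vector $n$ satisfies $(n\cdot e_z)^2\le2(1-n\cdot p)$. By the Cauchy–Schwarz inequality, the first term is therefore bounded in modulus by

$$
(2d_j)^{1/2}\Big(\int|\partial_z\psi|^2\,d|\mu_j|\Big)^{1/2}.
$$

The measures $|\mu_j|-p\cdot\mu_j$ tend to zero in norm, and $\mu_j\to\rho_sp$ in distributions. Thus

$$
\int|\partial_z\psi|^2\,d|\mu_j|\to\int|\partial_z\psi|^2(1-s)r\,dx\le(1-s)\|\partial_z\psi\|^2 .
$$

Now insert both estimates of (4.8). Since the sequence was arbitrary,

$$
\limsup_{\varepsilon\downarrow0}\frac{|\langle u_{\lambda_*-M\varepsilon^2}(f_0+\varepsilon h),h\rangle|}{\varepsilon}\le\frac{L^2\|\partial_z\psi\|}{\sqrt{2MP}} .
$$

For large $M$ the right-hand side is less than $c_1/2$. Together with (5.1), this proves the claim with $c=c_1/(2L)$. ∎

For a fixed datum, Proposition 3.1 gives the rate $o(\sqrt\delta)$. This is optimal as well.

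**Theorem 5.2.** *Let $\Omega$ be the domain (4.2), and let $\omega:(0,\lambda_*)\to(0,\infty)$ satisfy $\omega(\delta)=o(\sqrt\delta)$ as $\delta\downarrow0$. Then there is $f\in C^1(\overline\Omega)$ with*

$$
\limsup_{\delta\downarrow0}\frac{\|u_{\lambda_*-\delta}(f)-u_{\lambda_*}(f)\|}{\omega(\delta)}=\infty .
$$

*In particular, there is a $C^1$ datum whose solution path is not Hölder continuous at $\lambda_*$ with any exponent larger than $1/2$.*

*Proof.* For $n\ge2$, let $\mathcal O_n$ be the set of $U\in\mathcal U$ such that

$$
\|u_{\lambda_*-\delta}(g+u^U)-u^U\|>n\,\omega(\delta)\qquad\text{for some }\delta\in(0,1/n).
$$

This set is open by non-expansiveness. We show that it is dense. Baire's theorem then gives $U\in\bigcap_n\mathcal O_n$, and by (4.7) the datum $f=g+u^U$ has the required property. The last assertion follows with $\omega(\delta)=\sqrt\delta/|\log\delta|$.

*The perturbation.* Fix $U\in\mathcal U$, put $m=\min U'\in(-\frac14,0]$, and let $0<2\sigma<m+\frac14$. Choose an open interval $I'\Subset\operatorname{int}I$ on which $U'<m+\sigma/4$. Choose $\psi\in C_c^\infty(\operatorname{int}I)$ with $0\le\psi\le1$ and $\psi=1$ on $I'$, and set

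$$
U_j=U+\frac\sigma j\,\psi(\theta)\sin(j\theta).
$$

For large $j$ we have $U_j\in\mathcal U$ and $\|U_j-U\|_{C^1}\le2\sigma$.

Apply Lemma 4.4 with $\varphi_j=u^{U_j}$, $\varepsilon_j=1/j$ and $L=\sigma|\Omega|^{1/2}$. Take $M$ so large that (4.8) implies $\bar s-s\le\sigma/16$. We work along the resulting subsequence.

*The test function.* Choose $\phi\in C_c^\infty(\Omega_-)$ with $\phi\ge0$ and $\int\phi\,dx=1$, supported where $\theta\in I'$ and $r^2<\frac14+\frac\sigma8$. Put $\phi_j=(1-\cos j\theta)\phi\ge0$. Since $k=rp$ in $\Omega_-$,

$$
\int\phi_jk\cdot d(\nabla u_j-w_j)\ge-2\|\phi\|_\infty D(u_j,w_j)\to0 .
$$

We have $\operatorname{div}(\phi_jk)=\partial_\theta\phi_j$, and $k\cdot\nabla\varphi_j=U'+\sigma\cos j\theta$ on the support of $\phi$. Consequently,

$$
-\langle\partial_\theta\phi_j,u_j-\varphi_j\rangle\ge\int\phi_j\big(k\cdot w_j-U'-\sigma\cos j\theta\big)\,dx-o(1). \tag{5.2}
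$$

Since $w_j\to W_s$ strongly in $L^1$, the right-hand side converges to

$$
\int\phi\,\Big((s-1)r^2-U'+\frac\sigma2\Big)\,dx .
$$

On the support of $\phi$,

$$
(s-1)r^2=4mr^2-(\bar s-s)r^2\ge m-\frac\sigma8-\frac\sigma{16},\qquad U'\le m+\frac\sigma4 .
$$

The limit is therefore at least $\sigma/16$. As $\|\partial_\theta\phi_j\|\le Cj$, inequality (5.2) gives, for some $c>0$ and large $j$,

$$
\|u_j-u^{U_j}\|\ge\frac cj=\frac{c}{\sqrt M}\sqrt{\delta_j},\qquad\text{where }\delta_j=\frac M{j^2}.
$$

Because $\omega(\delta_j)=o(\sqrt{\delta_j})$, we have $U_j\in\mathcal O_n$ for large $j$ in the subsequence. Since $\sigma$ can be arbitrarily small, $\mathcal O_n$ is dense. ∎

**Remark 5.3** (Other weights and dimensions)**.** The value of $\lambda_*$ is a normalization. Let $\beta,\lambda>0$ and $\ell=\lambda/\lambda_*$. The substitution $u(x)=\beta\ell^{-1}\tilde u(x/\ell)$, applied also to $f$, reduces denoising with $\beta J_\lambda$ on $\ell\Omega$ to (1.1) on $\Omega$ with weight $\lambda_*$. Hence every pair of positive TGV parameters is singular on a suitable dilate of $\Omega$.

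The results, including Theorem 6.1 below, also hold on $\Omega\times(0,1)^{d-3}$ for $d>3$. Take data independent of the additional variables. Averaging $u$ and the first three components of $w$ over these variables, and dropping the other components of $w$, does not increase the objective. The solutions are thus the trivial extensions of those on $\Omega$.

### 5.2 A planar example

For another graph listed in [4, Appendix], the square-root rate occurs on a square. Let $\Omega=(-3,3)^2$, with coordinates $(x,y)$, and write $|\xi|_\gamma=(\xi_1^2+\gamma^2\xi_2^2)^{1/2}$. For fixed $\kappa>1$, consider

$$
R_\lambda(u)=\min_w\ \|\nabla(u-w)\|_{\mathcal M}+\lambda\|\nabla w\|_{\mathcal M,\kappa},
$$

where the second Radon norm is based on $|\cdot|_\kappa$. This is an infimal convolution of total variations of the type studied in [11]. Let $T_\lambda(f)$ be the minimizer of $\frac12\|u-f\|^2+R_\lambda(u)$.

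**Proposition 5.4.** *There are $f_0,h\in C^\infty([-3,3]^2)$ and $c,M>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$
\|T_{1-M\varepsilon^2}(f_0+\varepsilon h)-T_1(f_0+\varepsilon h)\|\ge c\,\varepsilon.
$$

*Proof.* Let $q$ be a smooth field with zero normal component on the boundary, $|q|\le1$ and $|q|_{1/\kappa}\le\lambda$. Then $R_\lambda(u)\ge\int q\cdot d\nabla u$ for all $u\in\mathrm{BV}(\Omega)$. If equality holds for some $u$, then $u=T_\lambda(u-\operatorname{div}q)$.

Choose a smooth non-decreasing function $Z(x)$ with $Z(x)=x$ on $[-1,1]$ and $Z'=0$ outside $[-2,2]$. Choose $\chi\in C_c^\infty(-3,3)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$. Let $0\ne\psi\in C_c^\infty((-1,1)^2)$ and $L_\gamma=1-\gamma^2\partial_y^2$. Define

$$
u^{(1)}=Z+\varepsilon L_\kappa\psi,\qquad u^{(\kappa)}=Z+\varepsilon L_1\psi .
$$

For $\gamma\in\{1,\kappa\}$, set

$$
q^{(\gamma)}=\frac{(\partial_xu^{(\gamma)},\ \gamma^2\partial_yu^{(\gamma)})}{|\nabla u^{(\gamma)}|_\gamma}\quad\text{for }|x|<1,\qquad q^{(\gamma)}=\chi(x) e_1\quad\text{otherwise}.
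$$

For small $\varepsilon$, these fields are smooth and have zero normal component on the boundary. They satisfy $|q^{(\gamma)}|_{1/\gamma}\le1$ and $q^{(\gamma)}\cdot\nabla u^{(\gamma)}=|\nabla u^{(\gamma)}|_\gamma$. Taylor expansion gives

$$
q^{(\gamma)}=\chi e_1+\gamma^2\partial_yu^{(\gamma)}e_2+O(\varepsilon^2)\quad\text{in }C^1 .
$$

In particular, $|q^{(\kappa)}|\le1+O(\varepsilon^2)$.

For $\lambda=1$, the criterion applies to $u^{(1)}$ and $q^{(1)}$, with equality obtained from $w=0$. For $\lambda=1-M\varepsilon^2$ with $M$ large, it applies to $u^{(\kappa)}$ and $\lambda q^{(\kappa)}$, with equality obtained from $w=u^{(\kappa)}$. In both cases the datum is $f_0+\varepsilon h+O(\varepsilon^2)$, where

$$
f_0=Z-\chi',\qquad h=L_1L_\kappa\psi.
$$

Since $u^{(\kappa)}-u^{(1)}=\varepsilon(\kappa^2-1)\partial_y^2\psi$, the claim follows from non-expansiveness of $T_\lambda$. ∎

## 6 Bilevel optimization

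We return to TGV on the domain (4.2). Learning the weight from a training pair $(f,\hat u)$, as in [4, Section 7], involves minimizing the reconstruction error

$$
\mathcal L(\lambda)=\|u_\lambda(f)-\hat u\| .
$$

Lipschitz continuity of this function can fail even for a fixed smooth datum.

**Theorem 6.1.** *Let $\Omega$ be the domain (4.2). There are $f\in C^\infty(\overline\Omega)$ and $\hat u\in H^1(\Omega)\cap C(\overline\Omega)$ such that $\mathcal L$ is constant on $[\lambda_*,\infty)$ and*

$$
\lim_{\delta\downarrow0}\frac{\mathcal L(\lambda_*-\delta)-\mathcal L(\lambda_*)}\delta=-\infty .
$$

*In particular, $\|u_{\lambda_*-\delta}(f)-u_{\lambda_*}(f)\|/\delta\to\infty$ as $\delta\downarrow0$.*

*Proof.* Choose a smooth $U\in\mathcal U$ whose derivative attains its minimum only at $\theta=0$, and let $f=g+u^U$. Choose $\phi(\theta)$ supported in $I$, smooth away from $0$, and equal to $\operatorname{sgn}(\theta)|\theta|^{3/4}$ near $0$. Set $\hat u=u^U+\phi$. By (4.7), $\mathcal L=\|\phi\|>0$ on $[\lambda_*,\infty)$.

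For $\lambda=\lambda_*-\delta$, let $(u_\delta,w_\delta)$ solve (1.1), and put $g_\delta=f-u_\delta$. Then $g-g_\delta=u_\delta-u^U$. We will show that the dual field has to change by an amount of order $\delta$, and that this change concentrates at $\theta=0$.

*A dual field.* By optimality and homogeneity, $\langle g_\delta,u\rangle\le J_\lambda(u,w)$ for all $(u,w)$, with equality at $(u_\delta,w_\delta)$. Hence

$$
(\nabla u-w,\ \mathcal Ew)\mapsto\langle g_\delta,u\rangle,\qquad u\in H^1(\Omega),\ w\in\mathrm{BD}(\Omega),
$$

is a well-defined linear functional on a subspace of $L^1\times\mathcal M$. It is dominated by $\|\cdot\|_{L^1}+\lambda\|\cdot\|_{\mathcal M}$. Extend it by the Hahn–Banach theorem, and represent its first component by $p_\delta\in L^\infty(\Omega,\mathbb R^3)$. Then $|p_\delta|\le1$. Taking $w=0$ and $u=0$, respectively, gives

$$
\langle g_\delta,u\rangle=\int p_\delta\cdot\nabla u\,dx,\qquad\int p_\delta\cdot w\,dx\le\lambda\|\mathcal Ew\|_{\mathcal M}. \tag{6.1}
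$$

Let $q_\delta=1-p_\delta\cdot p\ge0$. With $w=\chi_{\Omega_-}k$, relations (6.1) and (4.4) yield

$$
\int_{\Omega_-}q_\delta\,r\,dx\ge\lambda_*P-\lambda P=\delta P. \tag{6.2}
$$

*Concentration.* By (4.5), (6.1) and $D(u^U,W_{\bar s})=0$,

$$
\int q_\delta\rho_{\bar s}\,dx\le J_\lambda(u^U,W_{\bar s})-\langle g_\delta,u^U\rangle=\langle g-g_\delta,u^U\rangle-\delta\bar sP .
$$

On the other hand, $D(u_\delta,w_\delta)\ge0$ gives $\langle g-g_\delta,u_\delta\rangle\le\delta\|\mathcal Ew_\delta\|_{\mathcal M}$. Combining the two inequalities, we get

$$
\int q_\delta\rho_{\bar s}\,dx+\|u_\delta-u^U\|^2\le\delta\big(\|\mathcal Ew_\delta\|_{\mathcal M}-\bar sP\big)=o(\delta), \tag{6.3}
$$

where the last step is Lemma 4.4 with $L=0$.

In $\Omega_-$ we have $r\rho_{\bar s}\ge U'-\min U'$. Thus $\rho_{\bar s}$ has a positive lower bound on $\Omega\cap\{|\theta|\ge\eta\}$ for every $\eta>0$. By (6.3),

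$$
\int_{\{|\theta|\ge\eta\}}q_\delta\,dx=o(\delta). \tag{6.4}
$$

*Conclusion.* We have $p=e_\theta$ for $\theta\in I$, and $1/r\ge r$ in $\Omega_-$. For fixed small $\eta$, relations (6.1), (6.2) and (6.4) therefore give

$$
\langle u_\delta-u^U,\phi\rangle=\int(p-p_\delta)\cdot\nabla\phi\,dx=\int q_\delta\frac{\phi'}r\,dx\ge\tfrac34\eta^{-1/4}P\delta-o(\delta).
$$

Since $\eta$ is arbitrary, $\langle u_\delta-u^U,\phi\rangle/\delta\to\infty$. Finally,

$$
\mathcal L(\lambda_*-\delta)^2-\mathcal L(\lambda_*)^2=\|u_\delta-u^U\|^2-2\langle u_\delta-u^U,\phi\rangle ,
$$

and the first term on the right is $o(\delta)$ by (6.3). As $\mathcal L(\lambda_*-\delta)+\mathcal L(\lambda_*)\to2\|\phi\|$, the claim follows. ∎

**Remark 6.2.** For $\alpha\le\sqrt2$, the reconstruction in Theorem 6.1 is attained with the rigid field $W_0$. It then agrees with the reconstruction for the vanishing-weight functional $\min_{\mathcal Ew=0}\|\nabla u-w\|_{\mathcal M}$ of [4, Definition 6.4]. The infinite slope therefore occurs exactly at the weight where the second order term of the graph starts to be used.

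## 7 Conclusions

For quadratic discrepancies and one-homogeneous node functionals, stability of a regularization graph in each positive weight holds in data space with Hölder exponent $1/2$. No better general modulus exists, even for second order TGV denoising on a smooth three-dimensional domain. An analysis of weight learning that relies on Lipschitz continuity must therefore use smoothing, discretization or further assumptions.

Our TGV construction needs a third dimension and a specially shaped boundary. We do not know whether the solution of (1.1) is locally Lipschitz in $\lambda$ on planar domains, or on convex domains in higher dimensions.

## A Appendix

*Proof of Lemma 4.1.* We first construct a periodic cell. Let $B$ be the disc of area $\frac34$ centred in the unit square; its radius is less than $\frac12$. Let $\Phi$ rotate each circle about this centre by an angle depending smoothly on the radius. We take the angle to be $\pi$ on $B$ and $0$ outside a slightly larger disc that is still compactly contained in the square.

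Then $\Phi$ is a diffeomorphism, and $S(\xi,\eta)=\Phi_1(\xi,\eta)-\xi$ belongs to $C_c^\infty((0,1)^2)$. The field $e_1+\nabla S=\nabla\Phi_1$ never vanishes and equals $-e_1$ on $B$.

Extend $S$ evenly in $\eta$, and then periodically, with period $1$ in $\xi$ and period $2$ in $\eta$. Consider the mean of $(e_1+\nabla S)/|e_1+\nabla S|$ over a period. Its second component vanishes by symmetry, and its first component is at most $-\frac34+\frac14$. The mean is therefore $-ce_1$ with $c\ge\frac12$.

The solution of $(r^2a_\infty)'=-2cr^2$ with $a_\infty(2)=\frac12$ is

$$
a_\infty(r)=\frac{2+16c/3}{r^2}-\frac{2cr}3 .
$$

It decreases to $-\infty$. Define $r_2$ by $a_\infty(r_2)=-\frac12$.

For an integer $N\ge2$, put $\ell=2\pi/N$ and

$$
u_N=\ell r^2\,S\Big(\frac\theta\ell,\frac{\log(r/2)}\ell\Big)\qquad\text{if }\ 0\le\frac{\log(r/2)}\ell\le\Big\lfloor\frac{\log(r_2/2)}\ell\Big\rfloor,
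$$

with $u_N=0$ otherwise. Since $S$ vanishes near the lines $\xi\in\mathbb Z$ and $\eta\in\mathbb Z$, we have $u_N\in C_c^\infty(Q)$, and $u_N$ vanishes for $\theta$ near $0$. Where the formula applies,

$$
\nabla u_N+k=r\big[(1+S_\xi)e_\theta+(S_\eta+2\ell S)e_r\big].
$$

As $|e_1+\nabla S|$ has a positive lower bound, this field does not vanish for large $N$. This gives i).

Let $p_N$, $\bar p_N$ and $a_N$ be the associated quantities. By periodic averaging, $p_N\overset*\rightharpoonup-ce_\theta$ in $L^\infty(Q)$, and hence $\bar p_N\overset*\rightharpoonup-c$. It follows that $a_N\to a_\infty$ uniformly on $[2,r_2]$. This gives ii) for large $N$.

The fields $q_N=p_N-\bar p_Ne_\theta$ tend to zero weakly\* in $L^\infty(Q)$. They are orthogonal to $k$ by the definition of $\bar p_N$. They are orthogonal to constant fields because they are equivariant under rotation by $2\pi/N$. Hence

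$$
\int_Qq_N\cdot w\,dx=\int_Qq_N\cdot(w-\Pi w)\,dx .
$$

The set $\{w-\Pi w:\ |\mathcal Ew|(Q)\le1\}$ is relatively compact in $L^1(Q)$, so these integrals tend to zero uniformly on it. This gives iii) for large $N$. We take $u^\circ=u_N$ for one such $N$. ∎
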